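# Private Sparsification of Hypergraphs and General Loss Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A private sparsifier replaces sensitive data with synthetic data that preserves every loss in a given class, up to a relative error $\gamma$ and an additive error. Most work on this problem concerns graphs. General-purpose methods pay for the logarithm of the number of queries, which for hypergraphs is at least linear in the number of vertices. We determine the optimal additive error for spectral and cut approximation of hypergraphs of rank $r$. Up to polylogarithmic factors in the numbers of vertices and hyperedges, it is $\sqrt{r\min\{r,\ln(1/\delta)\}}/(\gamma\epsilon)$ per vertex under $(\epsilon,\delta)$-differential privacy, including $\delta=0$. We then characterize the optimal error for every bounded nonnegative loss class on a finite domain, when one release must serve all $\gamma$. Up to polylogarithmic factors, it is determined by the fat-shattering dimension of the square roots of the losses. Both upper bounds come from one algorithm, which samples multiplicative updates and charges each record only for the updates that affect it. The results concern attainable accuracy, and the algorithm is not efficient in general.

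## 1 Introduction

Many learning problems minimize a sum of nonnegative losses, with one term for each person. In clustering and semi-supervised learning on hypergraphs (Hein et al., 2013), a person contributes a set $e$ of at most $r$ out of $n$ items, such as the products in a purchase. If $w_e$ counts the occurrences of $e$, the objective is built from the energy

$$Q_w(y)=\sum_e w_e\max_{a,b\in e}(y_a-y_b)^2,\qquad y\in\mathbb R^n.$$

At the indicator of a vertex set $S$, the energy is the weight $\mathrm{cut}_w(S)$ of the hyperedges cut by $S$.

Differential privacy (DP) allows such an objective to be published while protecting its individual terms. The goal is to release nonnegative weights $\hat w$ such that

$$|Q_{\hat w}(y)-Q_w(y)|\le\gamma Q_w(y)+\beta\|y\|_2^2\quad\text{for all }y. \tag{1}$$

For graphs, this problem and its restriction to cuts go back to Blocki et al. (2012). Three difficulties arise beyond graphs. First, the energy is not a quadratic form, so methods that release a matrix do not apply. Second, there are exponentially many queries, so general query release gives an additive error polynomial in $n$. Third, the general relative-error method of Ghazi et al. (2025) needs $\delta>0$ for its polylogarithmic bounds.

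Without privacy, sparsifiers are obtained by sampling. The analysis applies a concentration inequality at many scales and needs little algebraic structure. This raises a question: *for which loss classes can private synthetic data be nearly as accurate as a random sample, and what is the optimal error?*

We answer it with Differentially Private Sampled Multiplicative Weights (DP-SMW), whose output satisfies the kind of concentration inequality used in sampling arguments. We prove the following results.

- **Hypergraphs.** DP-SMW achieves (1) with $\beta=\tilde O(\sqrt{r\min\{r,\ln(1/\delta)\}}/(\gamma\epsilon))$. A matching lower bound holds even for cuts (Theorems 4.1 and 4.2).
- **All loss classes.** A single quantity, defined by fat-shattering, gives the optimal error for every class and dataset size, up to polylogarithmic factors (Theorem 4.3).
- **Queries and smooth losses.** Under pure DP, we obtain polylogarithmic additive error for relative-error query release, and optimistic rates for smooth losses (Corollary 4.4).
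- **Privacy accounting.** We prove a pure-DP theorem for adaptive sampling. It depends on each record's squared influence along the sampled path, and not on the number of steps (Theorem 3.3).

## 2 Background and Related Work

### 2.1 Differential privacy

Let $\mathcal X$ be a domain of size $N\ge2$. A dataset is a vector $w\in\mathbb Z_{\ge0}^{\mathcal X}$ of size $|w|=\|w\|_1$. Datasets are adjacent if their $\ell_1$ distance is one.

**Definition 2.1** (Dwork and Roth, 2014). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if, for all adjacent $w,w'$ and all events $E$,
$$\Pr[\mathcal M(w)\in E]\le e^\epsilon\Pr[\mathcal M(w')\in E]+\delta.$$
The case $\delta=0$ is called pure DP.

Iterating the definition gives group privacy. If $\|w-w'\|_1\le q$, then

$$\Pr[\mathcal M(w)\in E]\le e^{q\epsilon}\big(\Pr[\mathcal M(w')\in E]+\delta/\epsilon\big). \tag{2}$$

We also use the conversion from Rényi DP of order $a+1$.

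**Proposition 2.2** (Mironov, 2017). *Let $P_w$ be the output law on $w$, and let $a>0$. Suppose $\mathbb E_{P_w}(P_w/P_{w'})^a\le e^{a\rho}$ for all adjacent $w,w'$. Then the mechanism is $(\rho+\ln(1/\delta)/a,\delta)$-DP for every $\delta\in(0,1)$.*

### 2.2 Private release of graphs and queries

For graph Laplacians, Blocki et al. (2012) obtain additive error $\tilde O(\sqrt n)$. Liu et al. (2024) and Fan et al. (2026) give bounds that improve for small degrees. For graph cuts, work by Eliáš et al. (2020), Aamand et al. (2025) and Fan et al. (2026) led to the polynomial-time algorithm of Eliáš et al. (2026), which has relative error $\gamma$ and additive error $\tilde O(n/(\gamma\epsilon))$. See also Liu and Meng (2026). These results concern rank two.

For general queries, the standard tool is private multiplicative weights (Hardt and Rothblum, 2010; Hardt et al., 2012). Roth (2010) relates purely additive accuracy to fat-shattering. The closest work to ours is PREM (Ghazi et al., 2025), which releases counting queries with relative error. Its additive error is polylogarithmic under approximate DP, while its pure-DP bound is polynomial in the dataset size. We follow PREM in settling the domain one region at a time.

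Charging a record only for the steps that involve it appears in Gupta et al. (2010), Kaplan et al. (2021) and Feldman and Zrnic (2021). Fitzsimons (2026) obtains pure-DP query release with additive error by taking a distance-penalized envelope of transcript probabilities and bounding it by subsampling. We adapt that technique to per-record budgets.

### 2.3 Sparsification and fat-shattering

Soma and Yoshida (2019) introduced spectral sparsification of hypergraphs. Chaining arguments (Bansal et al., 2019; Kapralov et al., 2021) led to sparsifiers with $O(\gamma^{-2}n\log n\log r)$ hyperedges (Lee, 2023; Jambulapati et al., 2023). We use an elementary form of chaining.

**Definition 2.3.** A class $\mathcal G$ *$t$-shatters* $A\subseteq\mathcal X$ if there are levels $(s_x)_{x\in A}$ with the following property. For every $S\subseteq A$, some $g\in\mathcal G$ has $g(x)\ge s_x+t$ on $S$ and $g(x)\le s_x-t$ on $A\setminus S$. The largest size of a $t$-shattered set is $\mathrm{fat}(t)$.

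Let $\mathcal N(t)$ be the least number of sup-norm balls of radius $t$ that cover $\mathcal G$. Throughout, $C$ and $c$ denote positive absolute constants.

**Proposition 2.4** (Alon et al., 1997). *For $\mathcal G\subseteq[0,1]^{\mathcal X}$ and $0<t<1$,*
$$\ln\mathcal N(t)\le C\,(1+\mathrm{fat}(t/4))\ln^2(2N/t).$$

## 3 Methodology

Section 3.1 sets up the problem, and Section 3.2 describes DP-SMW. Section 3.3 states its privacy and accuracy guarantees. Section 3.4 compares it with earlier query release. All proofs are in the appendices.

### 3.1 Preliminaries

We assume $0<\epsilon\le1$ and $0\le\delta\le1/e$, with $\ln(1/0)=\infty$. Privacy is required on all datasets. Accuracy is required when $|w|\le m$, for a public integer $m\ge2$.

Write $\langle v,f\rangle=\sum_xv_xf(x)$, and $\|g\|_v=\langle v,g^2\rangle^{1/2}$ for $v\ge0$. We represent a loss class by its square roots, a nonempty class $\mathcal G\subseteq[0,1]^{\mathcal X}$. The total loss of $g$ is then $\|g\|_w^2$. A mechanism outputs $\hat w\in\mathbb R_{\ge0}^{\mathcal X}$, and its error is

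$$\mathrm{err}(\hat w,w)=\sup_{g\in\mathcal G}\big|\|g\|_{\hat w}-\|g\|_w\big|.$$

This number describes all relative errors at once. If it is at most $\alpha$, then for all $g\in\mathcal G$ and $\gamma\in(0,1]$,

$$\big|\|g\|_{\hat w}^2-\|g\|_w^2\big|\le2\alpha\|g\|_w+\alpha^2\le\gamma\|g\|_w^2+2\alpha^2/\gamma. \tag{3}$$

Conversely, if the outer inequality holds for all $\gamma$, then choosing $\gamma=\min\{1,\alpha/\|g\|_w\}$ gives $\mathrm{err}\le3\alpha$.

### 3.2 DP-SMW algorithm

The algorithm takes a finite indexed family $\Psi$ of *tests* $\psi:\mathcal X\to\mathbb R$. Each has a *length* $\ell(\psi)$, with $\sum_\psi e^{-\ell(\psi)}\le1$. Write $\bar\psi=\psi\,\mathbf 1\{|\psi|\le1\}$. The parameters do not depend on $\Psi$:

$$\Lambda=\lfloor\log_2m\rfloor+1,\qquad K=2\ln N+2,\qquad T=\lceil mK\rceil,\qquad \tau=\ln(160\Lambda T),$$

$$D=\min\{\ln(1/\delta),\ln(80N)\},\qquad \lambda=\frac{16D+8\sqrt{\Lambda(K+1)D}}{\epsilon},\qquad \kappa=\Lambda\lambda.$$

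Since $D=O(\ln N)$,

$$\kappa\le C\,\frac{\sqrt{D\ln N}\,\ln^{3/2}m}{\epsilon},\qquad \tau\le C\ln(mK). \tag{4}$$

**Algorithm 1: Sampled Multiplicative Weights**

Set $U=\mathcal X$ and $\hat w=0$. For each phase $i=0,\dots,\Lambda-1$:

1. Set $m_i=2^{-i}m$ and $R=U$. For $x\in U$, set $v_x=m_i/N$ and $c_x=0$.
2. Repeat at most $T$ times:
   - Give each test the score
   $$s(\psi)=\sum_{x\in R}\Big[(w_x-v_x)\bar\psi(x)-(w_x+v_x)\bar\psi(x)^2\Big].$$
   - Draw an outcome with probability proportional to its weight. STOP has weight $e^\tau$, and $\psi$ has weight $e^{s(\psi)/\lambda-\ell(\psi)}$.
   - On STOP, go to step 3. Otherwise, for $x\in R$, multiply $v_x$ by $e^{\bar\psi(x)}$ and add $\bar\psi(x)^2$ to $c_x$.
   - Remove from $R$ all points with $c_x\ge K$.
3. Set $\hat w_x=v_x$ for $x\in R$, and replace $U$ by $U\setminus R$.

Output $\hat w$.

**Sampled updates.** The data enter only through the probabilities of the draws. The sets, weights and counters are all functions of the outcomes drawn so far.

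**Per-point budget.** The counter $c_x$ measures how much the updates have involved $x$. A point that exhausts its budget waits for the next phase. The quadratic term in the score ensures that, with high probability, at most $m_i/2$ records have to wait.

**Proposition 3.1.** *If $|w|\le m$, then with probability at least $39/40$, Algorithm 1 satisfies $|w|+|\hat w|\le4T$ and*

$$\langle w-\hat w,\psi\rangle\le\langle w+\hat w,\psi^2\rangle+\kappa\big(\ell(\psi)+2\tau\big)\quad\text{for all }\psi\in\Psi. \tag{5}$$

### 3.3 Differential privacy of DP-SMW

We first isolate the structure needed for privacy.

**Definition 3.2** (Budgeted Gibbs mechanism). Consider a finite rooted tree. Each edge $o$ has a weight $\mu(o)>0$ and a function $Y_o:\mathcal X\to[-B,B]$, both independent of the data. The mechanism walks from the root to a leaf. At each node it chooses an outgoing edge with probability proportional to $\mu(o)e^{\langle w,Y_o\rangle}$, and it outputs the path. It has *budget $(B,V)$* if $\sum_{o\in\omega}Y_o(x)^2\le V$ for every root-to-leaf path $\omega$ and every $x$.

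**Theorem 3.3.** *Let $D\ge1$. Let $P_w$ be the output law of a Gibbs mechanism with budget $B\le\epsilon/(8D)$ and $V\le\epsilon^2/(16D)$.*

*(a) The mechanism is $(\epsilon,e^{-D})$-DP.*

*(b) If $D=\ln(80N)$, then the mechanism with law*

$$\tilde P_w(\omega)\ \propto\ \sup_{u\in\mathbb Z_{\ge0}^{\mathcal X}}e^{-\epsilon\|u-w\|_1/2}P_u(\omega) \tag{6}$$

*is $(\epsilon,0)$-DP, and $\tilde P_w(\omega)\ge\frac{39}{40}P_w(\omega)$ for all $w$ and $\omega$.*

When $\ln(1/\delta)\le\ln(80N)$, DP-SMW is Algorithm 1. Otherwise, DP-SMW draws the sequence of outcomes of Algorithm 1 from (6) and returns the corresponding $\hat w$.

**Theorem 3.4.** *DP-SMW is $(\epsilon,\delta)$-DP. If $|w|\le m$, it satisfies the conclusions of Proposition 3.1 with probability at least $0.95$.*

Taking the tests from covers of $\mathcal G$ at successive scales gives our main upper bound.

**Theorem 3.5.** *Let $H_j=\ln\mathcal N(2^{-j})$, and let $J\ge0$ be an integer. There is a choice of tests such that, for every $w$ with $|w|\le m$, with probability at least $0.95$,*

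$$\mathrm{err}(\hat w,w)\le C\sqrt\kappa\Big(\sqrt\tau+\sum_{j=1}^J2^{-j}\sqrt{H_j}\Big)+C\,2^{-J}\sqrt{m\ln N}.$$

### 3.4 Earlier query release vs. DP-SMW

**Number of queries.** Applying a query-release theorem to one fine cover charges every query for the size of that cover. In (5), each test pays for its own length. Fine scales have large covers but small increments, and the two effects offset each other.

**Range of the tests.** Inequality (5) has no term involving $\|\psi\|_\infty$. Such a term would dominate at fine scales.

**Number of steps.** Algorithm 1 may take about $m$ steps. Ordinary composition would therefore give an additive error polynomial in $m$. Theorem 3.3 pays only for the budget, even when $\delta=0$.

## 4 Applications and Optimality

### 4.1 Hypergraphs

Let $\mathcal X$ consist of the subsets of $[n]$ with between $2$ and $r$ elements, where $n\ge3$ and $2\le r\le n$. Adjacent datasets differ by one hyperedge.

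**Theorem 4.1.** *There is an $(\epsilon,\delta)$-DP mechanism with the following guarantee. On every hypergraph with at most $m$ hyperedges, with probability at least $0.95$, it satisfies (1) simultaneously for all $\gamma\in(0,1]$, with*

$$\beta=C\,\frac{\sqrt{r\min\{r,\ln(1/\delta)\}}}{\gamma\epsilon}\,\ln^6(nm).$$

In particular, each cut has error at most $\gamma\,\mathrm{cut}_w(S)+\beta\min\{|S|,n-|S|\}$. For a chosen $\gamma$, a non-private sparsifier from Section 2.3 can then be applied to the output. This makes it sparse and changes the errors by constant factors.

**Theorem 4.2.** *Let $r\ge1602$, $0<\gamma\le1/3000$, $\delta\le\epsilon/r$, $n\ge r/\gamma^2$ and $m\ge r/(\gamma^4\epsilon)$. Suppose that, on every input with $|w|\le m$, an $(\epsilon,\delta)$-DP mechanism estimates all cuts within $\gamma\,\mathrm{cut}_w(S)+\beta|S|$ with probability at least $0.95$. Then*

$$\beta\ge c\,\frac{\sqrt{r\min\{r,\ln(\epsilon/\delta)\}}}{\gamma\epsilon}.$$

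In this range $\ln(1/\epsilon)\le\ln m$, so the bounds agree up to $\mathrm{polylog}(nm)$ in all of $r,\gamma,\epsilon,\delta$. The optimal error is $\tilde\Theta(r/(\gamma\epsilon))$ under pure DP and $\tilde\Theta(\sqrt r/(\gamma\epsilon))$ for inverse-polynomial $\delta$.

### 4.2 General loss classes

Let $\alpha_{\epsilon,\delta}$ be the infimum of the errors that an $(\epsilon,\delta)$-DP mechanism can guarantee, with probability $0.95$, on each dataset of size at most $m$. Adding the zero function does not change the problem, and rescaling the class rescales the error. We therefore assume $0\in\mathcal G$ and $\sup_{g,x}g(x)=1$.

**Theorem 4.3.** *Let $\epsilon m\ge1$ and $\delta\le\epsilon/10$, and define*
$$\Gamma=\sup_{t>0}\ t^2\min\{\mathrm{fat}(t),\epsilon m\}.$$
*Then*
$$\frac{c\,\Gamma}{\epsilon\ln m}\ \le\ \alpha_{\epsilon,\delta}^2\ \le\ \alpha_{\epsilon,0}^2\ \le\ \frac{C\,\Gamma\ln^7(Nm)}{\epsilon}.$$

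By (3), the best additive error of the form $b/\gamma$ that holds for all $\gamma$ at once has $b=\tilde\Theta(\Gamma/\epsilon)$. No convexity or linear structure is assumed.

### 4.3 Queries and smooth losses

**Corollary 4.4.** *Under $(\epsilon,0)$-DP, (3) can be achieved with probability at least $0.95$ in the following cases.*

*(a) For any $k$ queries with values in $[0,1]$, with*
$$\alpha^2=C\,\epsilon^{-1}\ln N\,\ln^{3/2}m\,\ln(kmK).$$

*(b) Let $\mathcal H\subseteq[-1,1]^{\mathcal X}$ and $\rho\ge1$. Suppose that for all $A\subseteq\mathcal X$ and independent uniform signs $\sigma_x$,*
$$\mathbb E\sup_{h\in\mathcal H}\sum_{x\in A}\sigma_xh(x)\le\rho\sqrt{|A|}.$$
*Let each $f_x:\mathbb R\to[0,\infty)$ have a $1$-Lipschitz derivative and be at most $1$ on $[-1,1]$. For the losses $x\mapsto f_x(h(x))$, one can take $\alpha^2=C\rho^2\ln^7(Nm)/\epsilon$.*

Part (a) gives polylogarithmic additive error for the problem of Ghazi et al. (2025) under pure DP. In part (b), an average loss $L$ on $m$ records is preserved within $\tilde O\big(\rho\sqrt{L/(\epsilon m)}+\rho^2/(\epsilon m)\big)$. This is the optimistic rate of Srebro et al. (2010) for a sample of size $\epsilon m$.

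## 5 Conclusions

We determined the optimal error of private hypergraph sparsification, up to polylogarithmic factors, under both pure and approximate privacy. We also showed that fat-shattering characterizes private sparsification for arbitrary bounded nonnegative losses on finite domains. Both upper bounds follow from inequality (5), which lets a chaining argument treat private synthetic data like a random sample. Appendix D states what remains open.

## Appendix A. Accuracy of DP-SMW

We use two elementary inequalities throughout:

$$e^z\le1+z+z^2\quad(|z|\le1),\qquad \ln(1+z)\ge z-z^2\quad(z\ge-1/2). \tag{7}$$

### A.1 Proof of Proposition 3.1

**A good event.** Call a draw *bad* if it selects a test with $s(\psi)<\lambda$, or if it selects STOP while some test has $s(\psi)>\lambda(\ell(\psi)+2\tau)$.

The tests with $s(\psi)<\lambda$ have total weight at most $e$, so the first case has conditional probability at most $e^{1-\tau}$. In the second case some test has weight above $e^{2\tau}$, so STOP has probability at most $e^{-\tau}$. There are at most $\Lambda T$ draws. A bad draw therefore occurs with probability at most $4\Lambda Te^{-\tau}=1/40$. Assume that none occurs.

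**One phase.** Suppose that $\sum_{x\in U}w_x\le m_i$ at the start of phase $i$. This holds for $i=0$. With $0\ln0=0$, define

$$\Phi=\sum_{x\in U}\Big(w_x\ln\frac{w_x}{v_x}-w_x+v_x\Big)\ge0.$$

Initially $w_x/v_x\le N$, so $\Phi\le m_i\ln N+m_i=m_iK/2$. By (7), an update with $\psi$ decreases $\Phi$ by

$$\sum_{x\in R}\Big[w_x\bar\psi(x)-v_x\big(e^{\bar\psi(x)}-1\big)\Big]\ \ge\ s(\psi)+\sum_{x\in R}w_x\bar\psi(x)^2.$$

Each selected test has $s(\psi)\ge\lambda\ge1$. Summing over the phase gives

$$\#\{\text{updates}\}+\sum_{x\in U}w_xc_x\le m_iK/2.$$

There are thus fewer than $T$ updates, and the phase ends with STOP. Removed points have $c_x\ge K$, so they carry at most $m_i/2=m_{i+1}$ records. This establishes the hypothesis for the next phase.

After the last phase, $U$ carries at most $2^{-\Lambda}m<1$ records. Both $w$ and $\hat w$ therefore vanish on the final $U$.

**The tests.** At each STOP, every test has $s(\psi)\le\lambda(\ell(\psi)+2\tau)$. The final sets $R$ of the phases, together with the final $U$, partition $\mathcal X$. Summing over phases gives (5) with $\bar\psi$ in the two inner products.

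At a point with $|\psi(x)|>1$, we have $(w_x-\hat w_x)\psi(x)\le(w_x+\hat w_x)\psi(x)^2$. Adding these inequalities gives (5) for $\psi$.

**The total mass.** For $a\ge0$ and $b>0$, minimizing over $b$ shows that $a\ln(a/b)-a+b/2\ge-a\ln2$. At the end of phase $i$, it follows that

$$\sum_{x\in U}v_x\le2\Phi+2m_i\le m_i(K+2).$$

Hence $|w|+|\hat w|\le m(2K+5)\le4T$, since $K>3$. ∎

### A.2 Proof of Theorem 3.5

**The tests.** For $1\le j\le J$, fix a smallest cover of radius $2^{-j}$. Given $g$, choose a center $\tilde g_j$ within $2^{-j}$ of it, and put $g_j=\max\{\tilde g_j-2^{-j},0\}$. Put $g_0=0$. Then $0\le g_j\le g$ and $g-g_j\le2^{1-j}$. The increments $\phi_j=g_j^2-g_{j-1}^2$ satisfy, pointwise,

$$|\phi_j|\le2^{3-j}g,\qquad 0\le g^2-\sum_{j=1}^J\phi_j\le2^{2-J}g. \tag{8}$$

As $g$ varies, $\phi_j$ takes at most $e^{2H_j}$ values. Let $L_j=2H_j+j+3\tau$. For each possible $\phi_j$ and each $k\in\{1,\dots,T\}$, include the two tests

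$$\pm\eta_{jk}\phi_j,\qquad \eta_{jk}=2^{j-3-k}\sqrt{\kappa L_j},$$

each with length $\ell=2H_j+j+\ln(2T)$. Then $\sum e^{-\ell}\le\sum_{j\ge1}e^{-j}<1$ and $\ell+2\tau\le L_j$.

**Chaining.** Work on the event of Theorem 3.4. Fix $g$ and put $A=\|g\|_{w+\hat w}\le2\sqrt T$. If $A\le1$, the error at $g$ is at most $1$, which is within the claimed bound. Otherwise choose $k\in\{1,\dots,T\}$ with $A\le2^k<2A$. By (5) and (8),

$$\eta_{jk}\,|\langle w-\hat w,\phi_j\rangle|\le\eta_{jk}^2\,4^{3-j}A^2+\kappa L_j\le2\kappa L_j.$$

Thus $|\langle w-\hat w,\phi_j\rangle|\le32\cdot2^{-j}\sqrt{\kappa L_j}\,A$. By Cauchy–Schwarz, the remainder in (8) contributes at most $2^{2-J}\langle w+\hat w,g\rangle\le2^{3-J}\sqrt T\,A$. Consequently,

$$\big|\|g\|_w^2-\|g\|_{\hat w}^2\big|\le A\Big(32\sum_{j=1}^J2^{-j}\sqrt{\kappa L_j}+2^{3-J}\sqrt T\Big).$$

Divide by $\|g\|_w+\|g\|_{\hat w}\ge A$. The theorem follows from $\sum_j2^{-j}\sqrt{j+3\tau}\le C\sqrt\tau$ and $T\le Cm\ln N$. ∎

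## Appendix B. Differential Privacy of DP-SMW

### B.1 Proof of Theorem 3.3(a)

Let $w'=w+\sigma\mathbf 1_{\{x\}}$ with $\sigma\in\{-1,1\}$. Put $a=2D/\epsilon\ge1$, so that $aB\le1/4$.

At a fixed node, draw an edge $o$ using $w$ and let $Y=\sigma Y_o(x)$. The log ratio of the probabilities of $o$ under $w$ and $w'$ is $L=-Y+\ln\mathbb Ee^Y$.

For $|z|\le1/4$, (7) gives $e^{-z-3z^2}\le1-z-z^2$. Therefore

$$\begin{aligned}
\mathbb E\,e^{aL-3a^2Y^2}&=(\mathbb Ee^Y)^a\ \mathbb E\,e^{-aY-3a^2Y^2}\\
&\le\exp\big(a\mathbb EY+a\mathbb EY^2\big)\exp\big(-a\mathbb EY-a^2\mathbb EY^2\big)\le1.
\end{aligned}$$

Apply this conditionally at each step of the walk. Since $\sum Y^2\le V$ on every path,

$$\mathbb E_{P_w}(P_w/P_{w'})^a\le e^{3a^2V}.$$

Proposition 2.2 with $\delta=e^{-D}$ gives the privacy parameter $3aV+D/a\le3\epsilon/8+\epsilon/2\le\epsilon$. ∎

### B.2 Proof of Theorem 3.3(b)

Let $E_w(\omega)$ be the supremum in (6), and let $Z_w=\sum_\omega E_w(\omega)$. For adjacent datasets, the triangle inequality gives $E_w\le e^{\epsilon/2}E_{w'}$ and $Z_{w'}\le e^{\epsilon/2}Z_w$. Hence $\tilde P_w=E_w/Z_w$ is $(\epsilon,0)$-DP. Since $E_w\ge P_w$, it remains to show that $Z_w\le40/39$.

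**A comparison measure.** Fix $w$. Put $q=\epsilon/(4D)$ and $\theta=e^{-D}=1/(80N)$. For a signed point $z=(x,\sigma)$, write $Y_o(z)=\sigma Y_o(x)$. Note that $|Y_o(z)|\le q/2$.

For a finite multiset $S$ of signed points, let $F_S$ be the law of the walk with the positive edge weights

$$W_S(o)=\mu(o)\,e^{\langle w,Y_o\rangle}\prod_{z\in S}\big(1+Y_o(z)/q\big).$$

There are $2N$ signed points. The measure $F=\sum_S\theta^{|S|}F_S$ therefore has total mass

$$(1-\theta)^{-2N}\le(1-2N\theta)^{-1}=40/39.$$

It suffices to prove $E_w\le F$.

**Subsampling the difference.** Fix a dataset $u$ and a path $\omega$. List $u-w$ as signed points $z_1,\dots,z_b$, where $b=\|u-w\|_1$. Form $S$ by keeping each $z_i$ independently with probability $q$. Expectations below are over $S$. Let $W(o)=\mu(o)e^{\langle u,Y_o\rangle}$ be the edge weights defining $P_u$.

For every edge $o$, independence gives

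$$\mathbb E\,W_S(o)=\mu(o)\,e^{\langle w,Y_o\rangle}\prod_{i=1}^b\big(1+Y_o(z_i)\big)\le W(o).$$

By Jensen's inequality, the normalizing sums at each node satisfy

$$\mathbb E\ln\sum_oW_S(o)\le\ln\sum_oW(o). \tag{9}$$

By (7), $q\ln(1+Y/q)\ge Y-Y^2/q$ whenever $|Y|\le q/2$. Hence

$$\mathbb E\ln W_S(o)\ge\ln W(o)-\frac1q\sum_{i=1}^bY_o(z_i)^2. \tag{10}$$

Sum (10) over the edges of $\omega$, and subtract (9) at its internal nodes. The only loss comes from edges on $\omega$, where the budget applies. Since $\mathbb E|S|=qb$,

$$\mathbb E\ln\big(\theta^{|S|}F_S(\omega)\big)\ge\ln P_u(\omega)-b\,(V/q+qD)\ge\ln P_u(\omega)-\epsilon b/2.$$

Some $S$ attains at least the expectation, so $F(\omega)\ge e^{-\epsilon b/2}P_u(\omega)$. Taking the supremum over $u$ proves $E_w\le F$. ∎

### B.3 Proof of Theorem 3.4

The histories of Algorithm 1 form a finite tree, and each history determines $R$, $v$ and the counters. Give a STOP edge $\mu=e^\tau$ and $Y=0$. Give the edge of a test $\psi$

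$$\mu=\exp\Big(-\ell(\psi)-\frac1\lambda\sum_{x\in R}v_x\big(\bar\psi(x)+\bar\psi(x)^2\big)\Big),\qquad Y(x)=\frac{\bar\psi(x)-\bar\psi(x)^2}{\lambda}\,\mathbf 1\{x\in R\}.$$

These choices reproduce the sampling probabilities. We have $|Y(x)|\le2|\bar\psi(x)|\mathbf 1\{x\in R\}/\lambda$, and $c_x<K+1$ throughout every phase on every path. The mechanism thus has budget

$$B=\frac2\lambda\le\frac{\epsilon}{8D},\qquad V=\frac{4\Lambda(K+1)}{\lambda^2}\le\frac{\epsilon^2}{16D}.$$

The output is a function of the path, so Theorem 3.3 gives privacy. The event of Proposition 3.1 has probability at least $39/40$ under $P_w$. When (6) is used, it has probability at least $(39/40)^2>0.95$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.1

For $\|y\|_2\le1$, let $g_y(e)=\frac12\max_{a,b\in e}|y_a-y_b|\in[0,1]$. Then $Q_w(y)=4\|g_y\|_w^2$ and $\|g_y-g_{y'}\|_\infty\le\|y-y'\|_\infty$.

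Round each coordinate of $2^jy$ toward zero. The resulting integer vector $z$ has $\|z\|_1\le\|z\|_2^2\le4^j$ and $\|z\|_\infty\le2^j$. Counting such vectors in these two ways gives

$$H_j\le\min\{4^j\ln(2n+1),\ n(j+2)\}.$$

Use the first bound for $j\le\log_2n$ and the second for larger $j$. This gives $\sum_{j\ge1}2^{-j}\sqrt{H_j}\le C\ln^{3/2}n$.

Choose $J$ with $4^J\ge m\ln N$. Theorem 3.5 gives $\mathrm{err}^2\le C\kappa(\tau+\ln^3n)$. Since $N\le n^r$, (4) yields

$$\tau\le C\ln(nm),\qquad \kappa\le C\,\epsilon^{-1}\sqrt{r\min\{r,\ln(1/\delta)\}}\,\ln n\,\ln^{3/2}m.$$

Inequality (3) proves the claim for unit vectors, and homogeneity extends it to all $y$. ∎

### C.2 Proof of Theorem 4.2

We combine reconstruction with fingerprinting, following Bun et al. (2014). The correlation identity is a form of the fingerprinting lemma (Dwork et al., 2015). Replicating records to capture the dependence on $\delta$ follows Steinke and Ullman (2016).

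**The instance.** Put

$$d=r-2,\qquad u=\min\Big\{\tfrac12\ln\tfrac\epsilon\delta,\ \tfrac d{1600}\Big\},\qquad q=\lfloor u/\epsilon\rfloor,$$
$$b=\Big\lfloor\tfrac1{40}\sqrt{d/u}\Big\rfloor,\qquad k=\lfloor(3000\gamma)^{-2}\rfloor,\qquad M=qb.$$

All of $u,q,b,k$ are at least $1$, and $\sqrt{du}/(160\epsilon)\le M\le\sqrt{du}/(40\epsilon)$.

Use a vertex $a_0$, vertices $a_1,\dots,a_k$, and vertices $(l,j)\in[k]\times[d]$. Independently for each block $(i,l)\in[k]^2$, do the following:

1. Draw $p$ uniformly from $[0,1]^d$.
2. Given $p$, draw $z^1,\dots,z^b\in\{0,1\}^d$ with independent entries of mean $\mathbb Ez^s_j=p_j$. Let $\bar z^{il}$ be their average.
3. For each $s$, insert $q$ copies of the hyperedge $\{a_0,a_i\}\cup\{(l,j):z_j^s=1\}$.

The instance has rank at most $r$, at most $kr\le n$ vertices, and $k^2M\le m$ hyperedges. Suppose, for a contradiction, that $\beta\le M\sqrt k/3000$.

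**Reconstruction.** For $I,L\subseteq[k]$ and $j\in[d]$, let $S_1=\{a_i:i\in I\}$ and $S_2=\{(l,j):l\in L\}$. Every hyperedge contains $a_0$, so a set avoiding $a_0$ cuts exactly the hyperedges that it meets. Hence

$$\mathrm{cut}_w(S_1)+\mathrm{cut}_w(S_2)-\mathrm{cut}_w(S_1\cup S_2)=M\sum_{i\in I,\,l\in L}\bar z_j^{il}.$$

When the mechanism succeeds, it estimates all these quantities within $E=3\gamma k^2M+4k\beta$. From its output, select an array $(\hat p_j^{il})$ with entries in $\{0,1/b,\dots,1\}$ that agrees with all the estimates within $E$. Use the zero array if there is none.

On success, such an array exists. For each $j$, the matrix $Z=(\hat p_j^{il}-\bar z_j^{il})_{i,l}$ then has all its sums over sets $I\times L$ at most $2E/M$ in absolute value. Splitting rows and columns by sign gives $\|Z\sigma\|_1\le8E/M$ for every sign vector $\sigma$. For uniform signs, Khintchine's inequality gives

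$$\mathbb E\|Z\sigma\|_1\ge\frac1{\sqrt3}\sum_i\|Z_{i\cdot}\|_2\ge\frac1{\sqrt{3k}}\sum_{i,l}|Z_{il}|.$$

The average absolute entry of $Z$ is therefore at most

$$\frac{14E}{Mk^{3/2}}=42\gamma\sqrt k+\frac{56\beta}{M\sqrt k}\le\frac{98}{3000}<\frac1{30}.$$

The mechanism fails with probability at most $1/20$, and $1/30+1/20=1/12$. So some fixed block satisfies $\mathbb E\|\hat p-\bar z\|_1\le d/12$. We now work in that block.

**Accuracy forces correlation.** Let $X_s=\langle\hat p,z^s-p\rangle$. The function $f_j(t)=\mathbb E[\hat p_j\mid p_j=t]$ is a polynomial. Differentiating the Bernoulli likelihood and integrating by parts gives

$$\mathbb E\Big[\hat p_j\sum_s(z_j^s-p_j)\Big]=\int_0^1t(1-t)f_j'(t)\,dt=\mathbb E[(2p_j-1)\hat p_j].$$

Also $\mathbb E[(2p_j-1)\bar z_j]=1/6$ and $|2p_j-1|\le1$. Summing over $j$,

$$\sum_{s=1}^b\mathbb EX_s\ge d/6-d/12=d/12. \tag{11}$$

**Privacy limits correlation.** Remove the $q$ copies inserted for $z^s$, and let $\hat p'$ be the resulting estimate. Given $p$, it is independent of $z^s$. Hoeffding's inequality gives $\Pr[\langle\hat p',z^s-p\rangle>t]\le e^{-2t^2/d}$ for $t\ge0$.

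Apply (2) for each realization of the instance, and average. Since $q\epsilon\le u$ and $e^u\delta/\epsilon\le\sqrt{\delta/\epsilon}\le d^{-1/2}$,

$$\Pr[X_s>t]\le e^{u-2t^2/d}+d^{-1/2}.$$

We have $X_s\le d$. Integrate over $[0,d]$, bounding the probability by $1$ for $t\le\sqrt{du/2}$:

$$\mathbb EX_s\le\sqrt{du/2}+\sqrt{\pi d/8}+\sqrt d\le3\sqrt{du}.$$

Thus $\sum_s\mathbb EX_s\le3b\sqrt{du}\le3d/40<d/12$, contradicting (11). Therefore $\beta>M\sqrt k/3000\ge c\sqrt{du}/(\gamma\epsilon)$, which is the claimed bound. ∎

### C.3 Proof of Theorem 4.3

By the normalization, some singleton is $t$-shattered for each $t<1/2$. Hence $\Gamma\ge1/4$. The middle inequality of the theorem is immediate.

**Upper bound.** Let $J\ge0$ be the least integer such that $\mathrm{fat}(2^{-J-3})>\epsilon m$ or $4^J\ge m$. In both cases $4^{-J}m\le64\Gamma/\epsilon$.

For $1\le j\le J$, minimality gives $\mathrm{fat}(2^{-j-2})\le\epsilon m$, and hence $\mathrm{fat}(2^{-j-2})\le4^{j+2}\Gamma$. Proposition 2.4 now gives $2^{-j}\sqrt{H_j}\le C\sqrt\Gamma\ln(Nm)$. There are $O(\ln m)$ such terms.

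For $\delta=0$, (4) gives $\kappa\le C\ln^{5/2}(Nm)/\epsilon$. Theorem 3.5 then yields $\mathrm{err}^2\le C\Gamma\ln^7(Nm)/\epsilon$.

**Lower bound.** We use a reconstruction argument in the style of Dinur and Nissim (2003) and Roth (2010).

Choose $t$ with $t^2\min\{\mathrm{fat}(t),\epsilon m\}\ge\Gamma/2$. Then $t^2\ge1/(8m)$, and there is a $t$-shattered set of size between $\Gamma/(4t^2)$ and $\epsilon m$. Its levels lie in $[t,1]$. Grouping them dyadically gives $s\ge t$ and a $t$-shattered set $A$ with all levels in $[s,2s]$, whose size $d$ satisfies

$$\frac{c\,\Gamma}{t^2\ln m}\le d\le\epsilon m.$$

We claim that any $S,S'\subseteq A$ with $|S\triangle S'|\ge d/8$ satisfy

$$\mathrm{err}(\mathbf 1_S,\mathbf 1_{S'})\ge t\sqrt d/17. \tag{12}$$

Exchanging the sets if necessary, assume $\sum_{S\setminus S'}(s_x^2+t^2)\ge\sum_{S'\setminus S}(s_x^2+t^2)$. Choose $g$ with $g(x)\ge s_x+t$ on $S\setminus S'$ and $g(x)\le s_x-t$ on the rest of $A$. Write $a=\|g\|_{\mathbf 1_S}$ and $a'=\|g\|_{\mathbf 1_{S'}}$. Then $a'\le2s\sqrt d$, and

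$$a^2-a'^2\ge\sum_{S\setminus S'}(s_x+t)^2-\sum_{S'\setminus S}(s_x-t)^2\ge2t\sum_{S\triangle S'}s_x\ge tsd/4.$$

Using $t\le s$, we obtain

$$a-a'\ge\frac{tsd/4}{a'+\sqrt{a'^2+tsd/4}}\ge\frac{t\sqrt d}{17},$$

which proves (12).

Let $q=\lfloor1/\epsilon\rfloor$, and suppose a private mechanism has error $\alpha<t\sqrt{qd}/34$. Run it on $q\mathbf 1_S$ for a uniformly random $S\subseteq A$. This dataset has size at most $m$. Decode a set $\hat S\subseteq A$ with $\mathrm{err}(\hat w,q\mathbf 1_{\hat S})\le\alpha$, taking $\hat S=\emptyset$ if there is none.

On success, (12) and the triangle inequality give $|S\triangle\hat S|<d/8$. The expected fraction of misclassified points is therefore at most $1/8+1/20=0.175$.

Now fix $x\in A$ and the membership of all other points. Let $p_0$ and $p_1$ be the probabilities of misclassifying $x$ when it is absent and present. By (2), $1-p_1\le e\,p_0+e/10$ and $1-p_0\le e\,p_1+e/10$. Adding these gives

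$$\frac{p_0+p_1}2\ge\frac{1-e/10}{1+e}>0.19,$$

a contradiction. Hence $\alpha_{\epsilon,\delta}^2\ge t^2qd/34^2\ge c\Gamma/(\epsilon\ln m)$. ∎

### C.4 Proof of Corollary 4.4

For (a), the square roots of the queries have $H_j\le\ln k$ for all $j$. Apply Theorem 3.5 with $4^J\ge m\ln N$, and use (4).

For (b), a set of size $d$ that is $t$-shattered by $\mathcal H$ has Rademacher sum at least $td$. Thus $d\le\rho^2/t^2$.

Smoothness and nonnegativity give $0\le f_x(z-f_x'(z))\le f_x(z)-f_x'(z)^2/2$. Hence $\sqrt{f_x}$ is $1$-Lipschitz, and every sup-norm cover of $\mathcal H$ gives a cover of the root losses with the same radius.

Proposition 2.4, applied to $(\mathcal H+1)/2$, yields $H_j\le C4^j\rho^2\ln^2(2^jN)$. Apply Theorem 3.5 with $J=\lceil\log_4m\rceil$. ∎

## Appendix D. Limitations and Future Work

Algorithm 1 uses a number of arithmetic operations polynomial in $N$, $m$ and $|\Psi|$. For hypergraphs, $|\Psi|$ is exponential in $n$, and we give no efficient sampler for (6). Our results therefore do not replace the polynomial-time algorithms for graph cuts.

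We have not optimized constants or logarithmic powers. Theorem 4.2 assumes that $n$ and $m$ are large relative to $r$ and $1/\gamma$, and smaller instances may admit smaller error.

Theorem 4.3 concerns a single release that serves all $\gamma$. For one fixed small $\gamma$, some classes admit a better bound. The theorem also loses powers of $\ln N$. Finding the optimal dependence on the domain for each class, as Theorems 4.1 and 4.2 do for hypergraphs, remains open.
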